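# Limits of Base Station Placement for Information Freshness in IoT Uplink Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emara, ElSawy and Bauch evaluated the peak age of information (AoI) of an interference-limited uplink with Poisson base stations (BSs), one uniform device per cell, Rayleigh fading and Bernoulli traffic. This paper determines how far BS placement can improve the peak AoI of the exact interacting queues as the decoding threshold $\theta$ grows. Let $\eta>2$ be the path-loss exponent, and let a fixed fraction $\delta\in(0,1)$ of the devices be exempt from the guarantee. Under full path-loss inversion, the best periodic layout for the given $\theta$ achieves peak AoI $\exp(\Theta(\theta^{1/\eta}))$ with persistent retransmissions, and $\Theta(\theta^{1/\eta})$ with an optimized common access probability. Poisson and lattice layouts require at least $\theta^{2/\eta}$ in place of $\theta^{1/\eta}$. The optimal order is attained by a layout built around a Cantor set, and the converse applies to every individual device. If no device is exempt, no periodic layout reduces $\theta^{2/\eta}$ by more than a logarithmic factor. Under partial inversion, a suitable layout achieves peak AoI at most $40/\delta$ at any given threshold.

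## I. Introduction

Monitoring applications in the Internet of Things (IoT) need fresh updates from many devices that share one channel. A failed update is sent again, and each repetition interferes with the updates of other devices. Freshness therefore depends jointly on the geometry of the network and on the state of its queues.

The authors of [1], [2] model this interaction for Poisson BSs with one device in each Voronoi cell, which is the type I user model of [3]. They approximate the meta distribution of the success probability (see also [4]), quantize it into $N$ classes, and solve a fixed-point equation for the idle probability. Their lowest class is represented by the $1/(2N)$ quantile. Their stability frontier thus disregards a fraction $\delta=1/(2N)$ of the devices, in the spirit of the $\varepsilon$-stability of [5].

Earlier comparisons of layouts, mostly for the downlink, suggest that planning the BS positions gains only a constant factor. The tail of the signal-to-interference ratio (SIR) has order $\theta^{-2/\eta}$ in general stationary networks, and the triangular lattice gains about 3.4 dB over the Poisson process [6]. A similar shift approximates the meta distribution [7]. Coverage bounds for general layouts and guarantees for hard-core layouts appear in [8], [9]. The closest work on fractal layouts is [10], where the dimension of a fractal node distribution replaces the dimension of space in a capacity formula. That effect does not carry over directly to an uplink with path-loss inversion, because the holes of a fractal contain devices with large transmit powers.

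In this work, we optimize over the layout, with no mean-field or Poisson approximation of the interference. Under full inversion and for large $\theta$, the peak AoI at the best arrival rate is governed by the quantity $E$ in Table I. It is $\exp(\Theta(E))$ for persistent retransmissions and $\Theta(E)$ for the best common access probability.

**Table I.** Order of $E$ under full path-loss inversion.

| Layout | Exempt fraction | Order of $E$ |
|---|---|---|
| Poisson, or any fixed periodic layout | fixed $\delta\in[0,1)$ | at least $\theta^{2/\eta}$, attained by the triangular lattice |
| Best periodic layout for the given $\theta$ | $\delta=0$ | between $\theta^{2/\eta}/\ln\theta$ and $\theta^{2/\eta}$ |
| Best periodic layout for the given $\theta$ | fixed $\delta\in(0,1)$ | $\theta^{1/\eta}$ |

The last row is the main result. Seen from any BS, nearby cells are large relative to their distance and remote cells are small. We show that the transition always contains order $\theta^{1/\eta}$ mutually interfering devices, and that almost all BSs can share one such transition. We also show that this obstruction disappears under partial inversion. To our knowledge, these limits are new. Their constants are not optimized, and no gain at practical thresholds is claimed.

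As for notation, $|x|$ is the Euclidean norm, $(x)_+=\max\{x,0\}$, and
$$T=\theta^{1/\eta}.$$
The symbols $c$ and $C$ denote positive constants that depend at most on $\eta$ and may change from line to line.

Section II defines the model. Section III contains the geometric results, and Section IV relates them to the queues. Section V proves the limits on stability and peak AoI, and Section VI concludes.

## II. System Model

### A. PHY layer parameters

A *layout* is a locally finite set $\Phi=\{b_i\}\subset\mathbb R^2$ whose distance function $r(x)=\operatorname{dist}(x,\Phi)$ is $o(|x|)$ as $|x|\to\infty$. This includes almost every Poisson realization. It also includes every *periodic* layout, meaning one invariant under two linearly independent translations. The Voronoi cells $V_i$ of a layout are bounded and convex.

Device $u_i$ is uniform in $V_i$, independently across cells, and never moves. With $r_i=|u_i-b_i|$, its power is $\rho r_i^{\eta\epsilon}$, where $\epsilon\in[0,1]$. Full inversion, $\epsilon=1$, is the case evaluated in [1]. At $b_i$, the mean power received from $u_j$, relative to that from $u_i$, is
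$$g_{ij}=\left(\frac{r_i^{1-\epsilon}r_j^{\epsilon}}{|u_j-b_i|}\right)^{\eta}.$$
Since $u_j\in V_j$, the triangle inequality gives
$$|u_j-b_i|\ge\max\{r_j,\ |b_j-b_i|/2\}.\tag{1}$$
The fading gains $h_{ij}$ are unit-mean exponentials, independent across links and slots. There is no noise.

### B. MAC layer parameters

Queues start empty, have infinite buffers, and are served first-come first-served. At the end of each slot, each device independently generates a packet with probability $\alpha\in(0,1]$. In each slot, device $j$ also draws an independent Bernoulli$(p)$ variable $\xi_j$, where $p\in(0,1]$. It transmits if it is backlogged and $\xi_j=1$. The protocol of [1] is $p=1$.

Let $a_j$ indicate that device $j$ transmits. A transmission of device $i$ is decoded, and the packet leaves its queue, if
$$h_{ii}>\theta\sum_{j\ne i}a_jg_{ij}h_{ij}.$$

### C. Age of information

Let the $k$-th packet of device $i$ be generated in slot $Y_k$ and delivered in slot $D_k$. The long-run peak AoI is
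$$\Delta_i=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n(D_{k+1}-Y_k)=\frac1\alpha+\limsup_{n\to\infty}\frac1n\sum_{k=1}^n(D_k-Y_k),\tag{2}$$
where the second equality holds almost surely (a.s.).

The typical device $o$ is chosen uniformly from one period of a periodic layout, or by the Palm distribution in the Poisson case. Probabilities include the device positions. For $\delta\in[0,1)$, define the stability frontier and the optimized peak AoI by
$$\alpha_\delta(\Phi)=\sup\{\alpha:\ \mathbb P\{\Delta_o=\infty\}\le\delta\},$$
$$\mathcal A_\delta(\Phi)=\inf\{x<\infty:\ \mathbb P\{\Delta_o>x\}\le\delta\text{ for some }\alpha\},$$
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. By (2),
$$\mathcal A_\delta(\Phi)\ge1/\alpha_\delta(\Phi).\tag{3}$$
As in [1], $\delta$ is a fraction of the devices, not of the area.

## III. Macroscopic Large Scale Analysis

Throughout this section, $\epsilon=1$. A cell has *reach* $\ell$ if it contains a point at distance $\ell$ from its BS. By convexity, it then has every smaller reach as well.

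A finite set of BSs is a *crowd* for $b_o$ if, for some $\ell>0$, all of its cells have reach $\ell$ and the set together with $b_o$ has diameter at most $\ell T/4$. The crowd may contain $b_o$. Section IV shows that a large crowd destabilizes device $o$.

**Lemma 1.** *If $T\ge480$, every BS of every layout has a crowd of size at least $T/24$.*

*Proof.* Put $b_o=0$ and $s=12/T$. Let $\varphi(R)$ be the area fraction of the square $[-R,R]^2$ on which $r(x)\le sR$. The level sets of $r$ have zero area, so $\varphi$ is continuous. For small $R$, the square lies in $V_o$ and $\varphi(R)=\pi s^2/4<1/2$. For large $R$, the condition $r(x)=o(|x|)$ gives $\varphi(R)=1$. Choose $R$ with $\varphi(R)=1/2$.

Call a horizontal or vertical chord of the square *mixed* if it contains a point with $r(x)=sR$. If less than half of the horizontal chords, by measure, are mixed, then $r<sR$ along an entire horizontal chord. If less than half of the vertical chords are mixed, then $r>sR$ along an entire vertical chord. These two chords would cross. Hence, in one of the two directions, the offsets of the mixed chords have measure at least $R$.

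A point with $r(x)=sR$ lies in the cell of a BS at distance exactly $sR$. One BS therefore accounts for offsets of measure at most $2sR$. Thus at least $1/(2s)=T/24$ cells have reach $\ell=sR$ and have their BS within $(\sqrt2+s)R\le3R/2$ of the origin. The diameter is at most $3R=\ell T/4$. ∎

Much larger crowds occur somewhere in each periodic layout. They occur around most BSs when the layout does not depend on $\theta$.

**Lemma 2.** *(a) If $T\ge64$, every periodic layout contains a BS with a crowd of size at least $cT^2/\ln T$.*

*(b) For a Poisson layout or a fixed periodic layout, there is $c_\Phi>0$ such that the typical BS has a crowd of size at least $c_\Phi T^2$ with probability tending to one as $T\to\infty$.*

*Proof.* See Appendix A. ∎

For achievability, define the *load* of device $i$ as
$$\Lambda_i=\sum_{j\ne i}\ln(1+\theta g_{ij}).$$
Its success probability is $e^{-\Lambda_i}$ when all devices transmit. The next lemma attains the order of Lemma 1 for nearly all devices at once.

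**Lemma 3.** *For every $\theta\ge1$ and $\delta\in(0,1)$, there is a periodic layout in which a fraction at least $1-\delta$ of the BSs satisfy*
$$\Lambda_i\le C\big(T+\sqrt T\ln(1/\delta)\big)$$
*for all positions of the devices in their cells.*

*Proof.* See Appendix B. ∎

In this layout, most BSs lie near a Cantor set of dimension $1/2$, which contributes little load. The Cantor set sits in a disk surrounded by very small cells, whose devices transmit weakly. The term of order $T$ comes from the boundary circle of the disk.

## IV. Microscopic Queueing Theory Analysis

We first show that a cell with a large reach is likely to have a distant device.

**Lemma 4.** *If $V_j$ has reach $\ell$, then $\mathbb P\{r_j\ge\ell/3\}\ge1/5$, and $\mathbb P\{r_j<\tau\ell\}\le16\tau$ for all $\tau>0$.*

*Proof.* Put $b_j=0$, choose $z\in V_j$ with $|z|=\ell$, and let $W=V_j\cap\{|x|<\tau\ell\}$. For $\mu\in[0,1/2]$, the set $(1-\mu)W+\mu z$ lies in $V_j$ and has at least a quarter of the area of $W$. For $\tau=1/3$ and $\mu=1/2$ it is disjoint from $W$, which gives the first bound. The choices $\mu=0,2\tau,4\tau,\dots$ in $[0,1/2]$ yield at least $1/(4\tau)$ disjoint sets, which gives the second. ∎

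**Lemma 5.** *Let $\epsilon=1$ and $T\ge4$, and let $b_o$ have a crowd of size $m\ge20$. If $\alpha>pe^{-pm/40}$, then $\mathbb P\{\Delta_o<\infty\}\le e^{-m/40}$.*

*Proof.* Let $S$ consist of the members $j$ of the crowd with $r_j\ge\ell/3$. By Lemma 4 and the Chernoff bound, $|S|>m/10$ except with probability at most $e^{-m/40}$. Fix such device positions, so that $|S|-1\ge m/20\ge1$. For distinct $j\in S$ and $i\in S\cup\{o\}$,
$$|u_j-b_i|\le r_j+\ell T/4\le(1+3T/4)r_j\le Tr_j,$$
and hence $\theta g_{ij}\ge1$.

For $i\in S\cup\{o\}$, let $X_i(t)$ indicate that in slot $t$,
$$\xi_i=1\quad\text{and}\quad h_{ii}>\theta\sum_{j\in S\setminus\{i\}}\xi_jg_{ij}h_{ij}.$$
These indicators do not depend on the queues, and
$$\mathbb E\{X_i(t)\}\le p(1-p/2)^{m/20}\le pe^{-pm/40}<\alpha.\tag{4}$$
In a slot in which all of $S$ is backlogged, device $i$ delivers at most $X_i(t)$ packets.

Let $G_i(t)$ indicate an arrival. Define $\mathcal E_n$ as the event that, for every $i\in S$,
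$$G_i(n)=1\quad\text{and}\quad\sum_{k=n+1}^t\big(G_i(k)-X_i(k)\big)\ge0\quad\text{for all }t>n.$$
On $\mathcal E_n$, induction on $t$ shows that all of $S$ is backlogged in every slot after $n$.

This event has positive probability. By (4) and the strong law, there is an integer $H$ such that, with positive probability, none of the $|S|$ walks ever falls below $-H$. It suffices to precede this event by $H+1$ slots with $G_i=1$ and $X_i=0$ for all $i\in S$. Such slots have positive probability because $|S|\ge2$.

The events $\mathcal E_n$ are time shifts of one event in an i.i.d. sequence. By ergodicity, one of them occurs a.s. From then on, device $o$ delivers at a long-run rate of at most $\mathbb E\{X_o(t)\}<\alpha$. Consequently $\liminf D_k/k>1/\alpha=\lim Y_k/k$, and (2) gives $\Delta_o=\infty$. ∎

The opposite direction uses the standard dominant system [11].

**Lemma 6.** *Fix the device positions. Suppose that $\Lambda_i\le\Lambda<\infty$, and set $d=pe^{-p\Lambda}$. If $\alpha=d/2$, then $\Delta_i\le4/d$ a.s.*

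*Proof.* Consider the slots in which device $i$ would transmit and be decoded if all devices were backlogged. They occur independently, with probability
$$p\prod_{j\ne i}\Big(1-p+\frac p{1+\theta g_{ij}}\Big)\ge p\prod_{j\ne i}(1+\theta g_{ij})^{-p}\ge d,$$
by the weighted arithmetic-geometric mean inequality. Device $i$ delivers a packet in every such slot in which it is backlogged. Its delivery times are therefore no later than those of a Geo/Geo/1 queue with service probability $d$. That queue has mean sojourn time $(1-\alpha)/(d-\alpha)\le2/d$, and (2) completes the proof. ∎

## V. Stability Frontiers and Peak AoI

**Theorem 1 (converse).** *Let $\epsilon=1$ and $T\ge480$. If $\alpha>pe^{-pT/960}$, then every device $i$ of every layout satisfies*
$$\mathbb P\{\Delta_i<\infty\}\le e^{-T/960}.$$

*Proof.* Apply Lemma 5 to the crowd given by Lemma 1. ∎

Let $\alpha^*_\delta=\sup_\Phi\alpha_\delta(\Phi)$ and $\mathcal A^*_\delta=\inf_\Phi\mathcal A_\delta(\Phi)$, where $\Phi$ ranges over periodic layouts.

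**Theorem 2 (optimal placement).** *Let $\epsilon=1$, and fix $\eta>2$ and $\delta\in(0,1)$. For all sufficiently large $\theta$ and all $p\in(0,1]$,*
$$\tfrac p2\,e^{-CpT}\le\alpha^*_\delta\le p\,e^{-pT/960},\qquad \tfrac1p\,e^{pT/960}\le\mathcal A^*_\delta\le\tfrac4p\,e^{CpT}.$$
*In particular, $\mathcal A^*_\delta=\exp(\Theta(\theta^{1/\eta}))$ for $p=1$, and $\inf_p\mathcal A^*_\delta=\Theta(\theta^{1/\eta})$.*

*Proof.* Take $T\ge480$ so large that $e^{-T/960}<1-\delta$ and $\ln(1/\delta)\le\sqrt T$. Theorem 1 and (3) give the two converse bounds. Lemmas 3 and 6 give the two achievability bounds. Finally, $p^{-1}e^{pT/960}\ge T/960$ for every $p$, while $p=1/T$ makes the upper bound $4e^CT$. ∎

The gain needs both an exempt fraction and a layout adapted to $\theta$.

**Theorem 3.** *Let $\epsilon=1$. The following bounds hold for all $p\in(0,1]$.*

*(a) For $T$ above an absolute constant, every periodic layout satisfies $\alpha_0(\Phi)\le p\exp(-cpT^2/\ln T)$. The reciprocal of this bound is a lower bound on $\mathcal A_0(\Phi)$, and on the spatial mean $\mathbb E\{\Delta_o\}$ at every arrival rate.*

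*(b) Let $\Phi$ be Poisson or a fixed periodic layout, and fix $\delta\in[0,1)$. For some $c'_\Phi>0$ and all large $T$, we have $\alpha_\delta(\Phi)\le pe^{-c'_\Phi pT^2}$ and $\mathcal A_\delta(\Phi)\ge p^{-1}e^{c'_\Phi pT^2}$.*

*(c) For $\theta\ge1$, the triangular lattice satisfies $\mathcal A_0(\Phi)\le4p^{-1}e^{CpT^2}$.*

*Proof.* For (a), Lemmas 2(a) and 5 show that above the stated rate, some device has infinite peak AoI with positive probability. A period contains finitely many devices, so the same holds for the typical device. At all remaining rates, use $\Delta_o\ge1/\alpha$.

Part (b) follows from Lemmas 2(b) and 5 together with (3).

For (c), take unit lattice spacing. Then $r_j\le1$, and (1) gives
$$\Lambda_i\le\sum_{j\ne i}\ln\big(1+(2T/|b_j-b_i|)^\eta\big)\le CT^2.$$
Now apply Lemma 6. ∎

The converse is specific to full inversion.

**Theorem 4 (partial inversion).** *Let $\epsilon\in[0,1)$ and $p=1$. For every $\theta>0$ and $\delta\in(0,1)$, there is a periodic layout, depending on $\theta,\delta,\eta,\epsilon$, with $\alpha_\delta(\Phi)\ge\delta/20$ and $\mathcal A_\delta(\Phi)\le40/\delta$.*

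*Proof.* See Appendix C. ∎

Finally, Theorem 1 limits the range of validity of the fixed point in [1]. For $\epsilon=1$ and activity probability $\bar\chi$, the first moment in [1, Lemma 1] satisfies $1-\tilde M_1\le C\bar\chi T^2$. Let $\alpha=c/(NT^2)$ with $c$ small, and suppose $0<\bar\chi\le2\alpha$. By Markov's inequality, all $N$ classes have success probability at least $1/2$, so the next iterate again has $\bar\chi\le2\alpha$. Started from such a light load, [1, Algorithm 1] therefore declares every class stable. For fixed $N$, $p=1$ and $\theta\to\infty$, Theorem 1 shows that at this rate each device has infinite peak AoI with probability tending to one, in every layout. A related gap between apparent and actual stability is known for a single-cell uplink [12].

## VI. Conclusion

With full path-loss inversion, a large threshold and a fixed exempt fraction of devices, BS placement can replace $\theta^{2/\eta}$ by $\theta^{1/\eta}$ in the peak AoI, and this order is optimal. The construction concentrates the served devices in a small part of the plane, and its cell sizes span a range polynomial in $\theta/\delta$. When all devices must be served, the exponent $2/\eta$ is optimal among periodic layouts, although a factor $\ln\theta$ separates our two bounds. Under partial inversion and without noise, placement can remove the dependence on $\theta$ for all but the exempt devices.

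## References

[1] M. Emara, H. ElSawy, and G. Bauch, "A spatiotemporal framework for information freshness in IoT uplink networks," arXiv:2001.11333, 2020.

[2] M. Emara, H. ElSawy, and G. Bauch, "A spatiotemporal model for peak AoI in uplink IoT networks: Time vs event-triggered traffic," arXiv:1912.07855, 2019.

[3] M. Haenggi, "User point processes in cellular networks," arXiv:1611.08560, 2016.

[4] Y. Wang, M. Haenggi, and Z. Tan, "The meta distribution of the SIR for cellular networks with power control," *IEEE Trans. Commun.*, vol. 66, no. 4, 2018.

[5] Y. Zhong, M. Haenggi, T. Q. S. Quek, and W. Zhang, "On the stability of static Poisson networks under random access," *IEEE Trans. Commun.*, vol. 64, no. 7, 2016.

[6] R. K. Ganti and M. Haenggi, "Asymptotics and approximation of the SIR distribution in general cellular networks," arXiv:1505.02310, 2015.

[7] S. S. Kalamkar and M. Haenggi, "Simple approximations of the SIR meta distribution in general cellular networks," arXiv:1902.06457, 2019.

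[8] M. Haenggi, "Q cells in wireless networks," arXiv:2505.00138, 2025.

[9] K. Feng, F. Baccelli, and C. Rosenberg, "Performance guarantees of cellular networks with hardcore regulation and scheduling," arXiv:2602.01802, 2026.

[10] P. Jacquet, "Capacity of simple multiple-input-single-output wireless networks over uniform or fractal maps," in *Proc. IEEE MASCOTS*, 2013.

[11] R. R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, no. 5, 1988.

[12] A. AlAmmouri, J. G. Andrews, and F. Baccelli, "Stability and metastability of traffic dynamics in uplink random access networks," arXiv:1906.04683, 2019.

[13] M. Rosenfeld, "Another approach to non-repetitive colorings of graphs of bounded degree," *Electron. J. Combin.*, vol. 27, no. 3, 2020.

[14] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970, ch. VI.

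[15] T. Moscibroda and R. Wattenhofer, "The complexity of connectivity in wireless networks," in *Proc. IEEE INFOCOM*, 2006.

[16] A. Fanghänel, T. Kesselheim, H. Räcke, and B. Vöcking, "Oblivious interference scheduling," in *Proc. ACM PODC*, 2009.

## Appendix A: Proof of Lemma 2

*Part (a).* We adapt a counting argument from pattern avoidance (see [13]). Put $q=\lfloor\log_2(T/8)\rfloor\ge3$ and $K=4^q/(68q)$. A cell has *class* $k$ if its maximal reach lies in $[2^{-k},2^{1-k})$. By periodicity, finitely many classes occur. Crowds are invariant under scaling, so we may assume that all classes exceed $q$.

Suppose that, for every $k$, each half-open dyadic square of side $2^{q-k}$ meets at most $K$ cells of class $k$. Declare $[0,1)^2$ *alive*. Recursively, a dyadic subsquare of side $2^{-k}$ is alive if its parent is alive and it meets no cell of class $k$. Let $v_k$ be the total area of the alive squares of side $2^{-k}$. Then $v_k=1$ for $0\le k\le q$.

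A cell of class $k$ has diameter less than $4\cdot2^{-k}$, so it meets at most 25 squares of side $2^{-k}$. Every square removed at step $k$ lies inside an alive square of side $2^{q-k}$. Since $25e<68$, for $k>q$ we obtain
$$v_k\ge v_{k-1}-25K4^{-q}v_{k-q}\ge v_{k-1}-\frac{v_{k-q}}{eq}.$$
If $v_l\ge(1-1/q)v_{l-1}$ for all $1\le l<k$, then
$$v_{k-q}\le(1-1/q)^{-(q-1)}v_{k-1}\le ev_{k-1},$$
and hence $v_k\ge(1-1/q)v_{k-1}$. By induction, alive squares exist for every $k$. Once $k$ exceeds all classes, an alive square meets no cell at all, which is impossible.

Therefore, for some $\ell=2^{-k}$, a square of side $2^q\ell$ meets more than $K$ cells of class $k$. These cells have reach $\ell$, and their BSs lie within $2\ell$ of the square. The diameter of this set of BSs is at most
$$(\sqrt2\,2^q+4)\ell\le2^{q+1}\ell\le\ell T/4.$$
It is a crowd for each of its members, and $K\ge cT^2/\ln T$.

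*Part (b).* Choose $\ell>0$ such that the BSs with no other BS within distance $2\ell$ have positive density. Their cells have reach $\ell$. By periodicity or the spatial ergodic theorem, at least $c_\Phi T^2$ of them lie within $\ell T/8$ of the typical BS, with probability tending to one. In the Poisson case, adding the Palm point affects only the BSs within $2\ell$ of it. ∎

## Appendix B: Proof of Lemma 3

*Construction.* Set
$$w=T^{-\eta/(\eta-2)},\qquad L=9/w,\qquad n=\lceil\log_2(2000\,w^{-4}/\delta)\rceil,\qquad\gamma=4^{-n},$$
so that $\gamma\le w\le1$. Let $\mathcal K\subset[0,1]\times\{0\}$ be the Cantor set obtained by repeatedly keeping the two outer quarters of each interval. Each generation doubles the number of intervals and divides their length by four. Hence, for $y\ge\varrho$, the part of $\mathcal K$ in an interval of length $y$ can be covered by $C\sqrt{y/\varrho}$ intervals of length $\varrho$.

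As in a Whitney decomposition [14], we prescribe the local cell size through a distance function. On $[-L/2,L/2]^2$, let
$$\sigma(x)=\min\{\gamma+\operatorname{dist}(x,\mathcal K),\ \ w+(3-|x|)_+\}.$$
In this square, $\sigma(x)=w$ whenever $|x|\ge3$. The $L$-periodic extension of $\sigma$ is thus 1-Lipschitz, with values in $[\gamma,4]$.

On the torus of side $L$, choose a maximal family of disjoint open disks with centers $b$ and radii $\sigma(b)/8$. Let $\Phi$ be the periodic set of centers, and write $\sigma_j=\sigma(b_j)$. By maximality, every point $x$ has a center $b$ with
$$|x-b|\le\frac{\sigma(x)+\sigma(b)}8\le\frac{2\sigma(x)+|x-b|}8.$$
Therefore
$$r(x)\le2\sigma(x)/7.\tag{5}$$
At $x=u_j$, this gives $r_j\le\frac27(\sigma_j+r_j)$, so $r_j\le\sigma_j/2$.

*Fraction of served devices.* Call a BS of the fundamental square *served* if $|b|\le2$. The $2^n$ left endpoints of the intervals of generation $n$ are at least $3\gamma$ apart, and $\sigma=\gamma$ at each of them. By (5), their nearest BSs are distinct and served.

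Every unserved BS has $\sigma_j\ge w$. Comparing areas, their number per period is at most
$$\frac{64L^2}{\pi w^2}\le2000\,w^{-4}\le\delta2^n.$$
The served fraction is thus at least $1-\delta$.

*Counting interferers.* Fix a served BS $b_i$. For $j\ne i$, set $z_j=|b_j-b_i|/\sigma_j$. Disjointness of the disks gives $z_j\ge1/8$, and (1) gives $g_{ij}\le z_j^{-\eta}$. Let $\nu(z)=\#\{j\ne i:z_j\le z\}$, which vanishes for $z<1/8$.

A BS has *level* $\varrho\in\{\gamma,2\gamma,4\gamma,\dots\}$ if $\varrho\le\sigma_j<2\varrho$. There are at most $J=2n+3$ levels. By disjointness, a disk of radius $R\ge\varrho$ contains at most $C(R/\varrho)^2$ BSs of level $\varrho$. For $z\ge1/8$, we divide the BSs counted by $\nu(z)$ into three groups.

1. *BSs with $|b_j|\ge3$.* If $b_j$ lies in a translate of the disk $\{|x|<3\}$ by a nonzero period, then $|b_j-b_i|\ge L-5\ge4/w$ and $\sigma_j\le4$. Otherwise, $\sigma_j=w$ and $|b_j-b_i|\ge1$. In both cases $z_j\ge1/w$. The counted BSs of level $\varrho$ lie within $2\varrho z$ of $b_i$. This group contributes at most $CJz^2\mathbf 1_{\{z\ge1/w\}}$.

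2. *BSs with $|b_j|<3$ and $\sigma_j=w+3-|b_j|$.* Those of level $\varrho$ lie within $2\varrho$ of the circle $|x|=3$, so there are at most $C/\varrho$ of them. If $\sigma_j\le1/2$, then $|b_j|\ge5/2$ and $z\ge z_j\ge1/(2\sigma_j)$. Since $z\ge1/8$, every counted BS of this group has $\sigma_j\ge1/(16z)$. Summing $C/\varrho$ over the levels $\varrho>1/(32z)$ gives at most $Cz$.

3. *The remaining BSs.* Here $\sigma_j=\gamma+\operatorname{dist}(b_j,\mathcal K)$. A counted BS of level $\varrho$ lies within $2\varrho$ of a point of $\mathcal K$, and that point lies within $2\varrho(z+1)$ of $b_i$. These points are covered by $C\sqrt z$ intervals of length $\varrho$. Each interval accounts for at most $C$ BSs of level $\varrho$. This group contributes at most $CJ\sqrt z$.

Altogether,
$$\nu(z)\le C\big(z+J\sqrt z+Jz^2\mathbf 1_{\{z\ge1/w\}}\big).$$

*The load.* By Tonelli's theorem,
$$\Lambda_i\le\sum_{j\ne i}\ln\big(1+(T/z_j)^\eta\big)=\int_0^\infty\frac{\eta T^\eta\,\nu(z)}{z(z^\eta+T^\eta)}\,dz\le C\big(T+J\sqrt T+JT^\eta w^{\eta-2}\big).$$
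The first two terms follow by substituting $z=Ty$, and the third uses $z^\eta+T^\eta\ge z^\eta$. Finally, $T^\eta w^{\eta-2}=1$ and $J\le C(1+\ln T+\ln(1/\delta))$, which yields the stated bound. ∎

## Appendix C: Proof of Theorem 4

Nested links of very different lengths are known to favor partial inversion [15], [16]. We realize such links as Voronoi cells and show that their queues act as a priority system.

*Construction.* Let $n=\lceil4/\delta\rceil\le5/\delta$ and $\alpha=1/(4n)$. Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=e^{2\pi\mathrm i/3}$. For a small $\zeta\in(0,1/10)$, place BSs at
$$b_k=\zeta^k\omega^k,\qquad k=1,\dots,n,$$
and at all their translates by $\mathbb Z^2$. Write $\ell_k=\zeta^{(k-3)_+}$.

*Cell sizes.* Let $k\ge4$ and $x\in V_k$. One index $l\in\{k-1,k-2,k-3\}$ satisfies $\langle x,b_l\rangle\ge|x|\zeta^l/2$. Expanding $|x-b_k|^2\le|x-b_l|^2$ gives $|x|(\zeta^l-2\zeta^k)\le\zeta^{2l}$. Thus $|x|\le2\ell_k$, and $r_k\le3\ell_k$.

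For every $k$, the point $\ell_k\omega^k/4$ is at distance $\ell_k/4-\zeta^k\ge\ell_k/8$ from $b_k$. It lies in $V_k$, because every other BS is farther from it:

- BSs on the other two rays are at distance more than $\ell_k/4$.
- BSs on the same ray lie either between the origin and $b_k$, or at modulus at least $\ell_k$.
- BSs of other periods are at distance at least $1/2$.

By Lemma 4, with probability at least $1-128n\sqrt\zeta$, we have $r_k\ge\sqrt\zeta\,\ell_k$ for all $k=1,\dots,n$. Take $\zeta$ so small that this probability is at least $1-\delta/4$, and fix such positions.

*Interference.* For $k\ge4$ and $1\le j<k$, we have $\ell_k\le\zeta\ell_j$, so (1) gives
$$g_{kj}\le(r_k/r_j)^{\eta(1-\epsilon)}\le(3\sqrt\zeta)^{\eta(1-\epsilon)}.$$
A device $j$ in the period translated by $v\ne0$ has $r_j\le1$ and $|u_j-b_k|\ge|v|/4$. The gains $g_{kj}$ of all such devices sum to at most
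$$n(3\zeta)^{\eta(1-\epsilon)}\sum_{v\in\mathbb Z^2\setminus\{0\}}(4/|v|)^\eta.$$
Since $\epsilon<1$ and $\eta>2$, both bounds vanish as $\zeta\to0$. We can therefore choose $\zeta$, independently of the positions, such that
$$\theta\sum_{k=4}^n\ \sum_{j\notin\{k,\dots,n\}}g_{kj}\le\frac12.\tag{6}$$

*Queues.* Call a slot *clear* if
$$h_{kk}>\theta\sum_{j\notin\{k,\dots,n\}}g_{kj}h_{kj}\qquad\text{for all }k=4,\dots,n.$$
By (6) and a union bound, slots are independently clear with probability at least $1/2$. In a clear slot, the backlogged device with the highest index in $\{4,\dots,n\}$ is decoded. The total backlog of these devices is thus dominated by the queue
$$Z(t)=(Z(t-1)-B(t))_++G(t).$$
Here the $B(t)$ are independent Bernoulli$(1/2)$ variables obtained by thinning the clear slots, and $G(t)$ counts the arrivals at these devices.

The arrivals have mean $a=(n-3)\alpha\le1/4$ and satisfy $\mathbb E\{G^2\}\le a+a^2$. Hence $Z$ is positive recurrent, and balancing second moments gives its stationary mean
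$$\frac{a+\mathbb E\{G^2\}-2a^2}{1-2a}\le1.$$

For any one of these devices, the first $M$ sojourn times sum to at most $\sum_{t\le D_M}Z(t)$. The slot $D_M$ is no later than the first zero of $Z$ after $Y_M$, so $D_M/M\to1/\alpha$ a.s. The long-run mean sojourn time is therefore at most $1/\alpha$, and
$$\Delta_k\le2/\alpha=8n\le40/\delta,\qquad k=4,\dots,n.$$
The typical device violates this bound with probability at most $3/n+\delta/4\le\delta$, and $\alpha\ge\delta/20$. ∎
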